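# Communication Trade-offs Between Memory Levels in Classical Cholesky Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical Cholesky decomposition of an $n$-by-$n$ matrix with a fast memory of size $M$ moves at least $n^3/(3\sqrt{2M})$ words to leading order, and the constant is sharp. A recursive algorithm comes within a constant factor of this bound at all levels of a memory hierarchy at once. We ask how close to 1 that factor can be, for classical algorithms without recomputation and with $n\to\infty$. First, every cache-oblivious algorithm exceeds the bound by a factor greater than $1.428$ for infinitely many $M$. This is more than the factor $\sqrt2$ that can be gained from symmetry. Second, tuning does not remove the conflict between levels. If the smallest level holds at least $q^2$ words and successive levels grow by a factor $q^2$, then as $q\to\infty$ some level exceeds its bound by a factor $1+\Omega(q^{-1/2})$. We match this order for any number of levels when $q$ is a prime power. The lower bound follows from a trade-off, with an asymptotically sharp constant, between the writes from one level and the excess reads into the next.

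## 1. Introduction

The Cholesky decomposition writes a symmetric positive definite matrix $A$ as $LL^T$, with $L$ lower triangular. Ballard, Demmel, Holtz and Schwartz [4] proved that classical algorithms for it move $\Omega(n^3/\sqrt M)$ words between a fast memory of size $M$ and slow memory. They also showed that the square recursive algorithm [1, 13], which is cache-oblivious [12], attains this order at every level of a hierarchy. Beaumont, Eyraud-Dubois, Langou and Vérité [5] later found the sharp constant for a single fast memory; see also [2]. We show that the two results cannot be combined, and we measure the loss.

### 1.1. Communication model

A *classical* algorithm evaluates

$$L(i,i)=\Big(A(i,i)-\sum_{k<i}L(i,k)^2\Big)^{1/2},\qquad L(i,j)=\frac{A(i,j)-\sum_{k<j}L(i,k)L(j,k)}{L(j,j)}\quad(i>j).$$

It performs each operation once, on operands in fast memory, and may order and associate the sums arbitrarily. We call the product $L(i,k)L(j,k)$, $i>j>k$, an *update*. There are $G=\binom n3$ updates.

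Memory sizes are fixed while $n\to\infty$, and costs are measured per update. For a fast memory of size $M$, put

$$B(M)=\limsup_{n\to\infty}\frac{\text{words read}+\omega\cdot\text{words written}}{G},\qquad W(M)=\limsup_{n\to\infty}\frac{\text{words written}}{G}.$$

Here $\omega=1$ gives the bandwidth cost of [4], and $\omega=0$ counts reads only. We treat both cases. We do not study latency.

A hierarchy has fast levels of sizes $M_1<\dots<M_d$ and an unbounded slow memory. As in [4], the cost at level $i$ is obtained by regarding the first $i$ levels as one fast memory, of size $M_i$. Our lower bounds use only the fact that the order of the arithmetic is the same for every $M_i$. The reads and writes may be chosen separately for each size. We write

$$\rho_i=M_i/M_{i+1},\qquad \rho=\max\{1/M_1,\rho_1,\dots,\rho_{d-1}\}.$$

### 1.2. Communication Lower Bounds

The bound of [5] is $B(M)\ge\sqrt{2/M}$. It holds for reads alone, and it is attained up to a factor that tends to 1 as $M$ grows. We call $B(M)/\sqrt{2/M}-1$ the *excess* at $M$. Béreux's tuned algorithm [7] uses square blocks and does not exploit symmetry to reuse data. It costs $\sqrt2$ times the optimum.

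**Theorem 1.1.** *Suppose that one order of the classical operations has $B(M)\le\lambda\sqrt{2/M}$ for all sufficiently large $M$. Then*

$$\lambda\ge(1+\omega)^{1/3}\Big(\tfrac25+\tfrac35\,2^{-2/3}\Big)^{-1/2}.$$

*Thus $\lambda>1.428$ for reads and writes, and $\lambda>1.133$ for reads alone.*

Next we allow the algorithm to know the hierarchy. Given desired excesses $\epsilon_1,\dots,\epsilon_d$, let $H(\kappa)$ be the symmetric tridiagonal matrix with

$$H_{ii}=\epsilon_i,\qquad H_{i,i+1}=\kappa\rho_i^{1/4}.$$

Put $\kappa_-=\sqrt{3/20+\omega/2}$ and $\kappa_+=\sqrt{1/2+\omega/2}$. For $\omega=1$ these are $0.806\ldots$ and $1$.

**Theorem 1.2 (Main Theorem).** *For each $\gamma\in(0,1)$ there is a $\delta>0$ such that the following holds for every $d$, every hierarchy, and all $\epsilon_1,\dots,\epsilon_d$ with $\sqrt\rho/\delta\le\epsilon_i\le\delta$.*

*(a) If a classical algorithm has excess at most $\epsilon_i$ at $M_i$ for all $i$, then $H((1-\gamma)\kappa_-)$ is positive definite.*

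*(b) If $H((1+\gamma)\kappa_+)$ is positive definite, then there are sizes $M_i'\in[(1-\gamma)M_i,M_i]$ and a classical algorithm with excess at most $\epsilon_i$ at $M_i'$ for all $i$.*

The conflict arises as follows. A level is nearly optimal only if it keeps a block of partial sums while many columns of $L$ pass through it. The next level must hold those columns, which leaves it less room for its own partial sums. We determine the constant in this exchange.

**Theorem 1.3.** *For each $\gamma\in(0,1)$ there is a $\delta>0$ with the following property. Let $d=2$ and $\rho\le\delta$. If the reads of a classical algorithm have excess at most $\delta$ at $M_1$ and at most $\epsilon\in(0,\delta]$ at $M_2$, then*

$$W(M_1)\ge\frac{1-\gamma}{\epsilon\sqrt{2M_2}}.$$

*Conversely, fix $\epsilon\in(0,1]$ and let $\rho\to0$. Counting reads and writes, there are algorithms with excess $o(1)$ at $M_1$, excess at most $\epsilon$ at $M_2$, and $W(M_1)\le(1+\epsilon+o(1))/(\epsilon\sqrt{2M_2})$.*

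The closest earlier work on such trade-offs is by Smith and van de Geijn [17]. They analyze them within a family of blocked matrix multiplication algorithms, and observe that the known lower bounds do not explain them. Bilardi and Peserico [8] construct computations for which no one schedule is optimal on all hierarchies.

For cache-oblivious linear algebra, Carson et al. [10] show that writes cannot be avoided. Blelloch and Gu [9] prove a penalty $\Omega(\omega^{1/3})$ for constant-branching recursive matrix multiplication when a write costs $\omega$ reads. The factor $(1+\omega)^{1/3}$ in Theorem 1.1 is an explicit form of that effect, and the other factor comes from symmetry. A constant-factor price of obliviousness is known for searching [6].

### 1.3. Communication Upper Bounds

Our algorithm nests the triangle blocks of [5], with groups of rows in place of single rows. It needs the ratios of successive block sizes to be prime powers, which is why Theorem 1.2(b) adjusts the memory sizes. The following case needs no adjustment.

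**Corollary 1.4.** *Let $d\ge2$, $M_1\ge q^2$ and $M_{i+1}=q^2M_i$, and let $q\to\infty$. Every classical algorithm has excess at least $\big(2\kappa_-\cos\frac{\pi}{d+1}-o(1)\big)q^{-1/2}$ at some level. If $q$ is a prime power, some classical algorithm has excess at most $(2\kappa_++o(1))q^{-1/2}$ at every level.*

We draw three conclusions, summarized in Table 1.

1. Every cache-oblivious classical algorithm is worse than the tuned square-block algorithm for infinitely many memory sizes.
2. On the hierarchies of Corollary 1.4 with $q$ a prime power, the best simultaneous excess has the order of the fourth root of $M_i/M_{i+1}$, whatever the number of levels.
3. On the same hierarchies, matrix multiplication has read excess $O(q^{-1})$ (§3.3), while Cholesky decomposition requires $\Omega(q^{-1/2})$. The two problems have the same communication cost up to constant factors [4], but they differ in this respect.

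| | Reads and writes | Reads only |
|---|---|---|
| One level, triangle blocks [5] | $1$ | $1$ |
| One level, square blocks [7] | $\sqrt2$ | $\sqrt2$ |
| Cache-oblivious, lower bound | $1.428$ | $1.133$ |
| Cache-oblivious, upper bound [4] | $O(1)$ | $O(1)$ |
| $d$ levels, lower bound | $1+1.61\cos(\frac\pi{d+1})\,q^{-1/2}$ | $1+0.77\cos(\frac\pi{d+1})\,q^{-1/2}$ |
| $d$ levels, upper bound | $1+2q^{-1/2}$ | $1+\sqrt2\,q^{-1/2}$ |

*Table 1. The ratio $B(M)/\sqrt{2/M}$ at the worst level, for large memories and without lower-order terms. The last two rows assume the setting of Corollary 1.4.*

We prove the lower bounds in §2. In §3 we present the algorithm and its analysis.

## 2. Communication Lower Bounds

The standard argument [14, 15, 16] cuts an execution into segments of one length. We average over all positions of a segment, and compare segments of different lengths.

### 2.1. Footprints

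Number the updates $1,\dots,G$ in order of execution. The update $L(i,k)L(j,k)$ has *column* $k$ and *target* $\{i,j\}$. A *window* is an interval of integers.

For a window $I$, let $E_k(I)$ be the set of targets of the updates of column $k$ in $I$. We view these targets as the edges of a graph, whose vertex set $V_k(I)$ consists of their endpoints. Each edge occurs at most once in each column. Let $\Gamma(I)=\bigcup_kE_k(I)$. With $t$ uniform in $\{1,\dots,G\}$, define

$$f(\tau)=\mathbb E\sum_k|V_k([t,t+\tau))|,\qquad c(\tau)=\mathbb E\,|\Gamma([t,t+\tau))|.$$

These are the mean numbers of entries of $L$ and of targets used in a window.

We pass to a subsequence of $n$ along which both means converge for every integer $\tau\ge0$, and use $f,c$ for the limits. All quantities averaged below are bounded independently of $n$. Hence the ends of the execution, and shifts of $t$ by a fixed amount, have no effect in the limit.

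The functions $f$ and $c$ vanish at 0 and are nondecreasing and concave, as mean working-set sizes always are [11]. To see concavity, note that both counts are submodular functions of $I$, and apply this to $[t,t+\tau)$ and $[t+1,t+\tau+1)$. Also $c(\tau)\le\tau$.

Since $|V_k|\ge\sqrt{2|E_k|}\ge|E_k|\sqrt{2/|\Gamma|}$, Jensen's inequality gives

$$f(\tau)\ge\tau\sqrt{2/c(\tau)}.\tag{1}$$

This is the averaged form of the symmetric Loomis–Whitney inequality used in [2, 5].

**Lemma 2.1.** *For all $M$ and $\tau$,*

$$f(\tau)+c((1+\omega)\tau)\le M+\tau B(M),\qquad c(\tau)\le M+\tau W(M).$$

*Proof.* A *visit* of an entry of $L$ is a maximal period during which it is in fast memory. Every visit except the first begins with a read. So the total number $X_f$ of such visits is at most $n^2$ plus the number of reads of entries of $L$.

A *partial result* of a target is one of its products, or a sum containing one. A visit of the target is a maximal period during which fast memory holds one of its partial results. Let $X_c$ count the visits that contain an update of their target.

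Consider the last partial result of the target created during such a visit. Unless it is the complete sum, it is needed after the visit ends, so it must be written and later read. Different visits give different partial results. Thus $X_c-n^2$ is at most the number of writes, and also at most the number of reads of partial results.

Each entry of $L$ used in $[t,t+\tau)$ has a visit that is in progress just after update $t-1$, or that begins between then and the last update of the window. The same holds for each target in $[t,t+\tau')$. At most $M$ visits are in progress at once. Summing over $t$ gives

$$f(\tau)+c(\tau')\le M+\limsup_n\,(\tau X_f+\tau'X_c)/G.$$

Taking $\tau'=(1+\omega)\tau$ gives the first claim, and taking $\tau=0$ gives the second. ∎

### 2.2. An Inequality for Adjacent Windows

If two adjacent windows share many vertices of a column, then a pair of those vertices can be an edge in only one of the windows. We use this to strengthen (1).

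Fix an integer $h\ge1$ and a real $b>0$. For a column $k$ and a window $I$, the *normalized sizes* are

$$v=|V_k(I)|/b,\qquad e=2|E_k(I)|/b^2,\qquad C=2|\Gamma(I)|/b^2.$$

At a time $t$, let $v,e,C$ refer to $[t-h,t)$ and let $v',e',C'$ refer to $[t,t+h)$. Let $\bar C$ be the value of $C$ for the union of the two windows. Let $xb$ be the number of vertices of column $k$ that they share. Then

$$e\le\min(v^2,C),\quad e'\le\min(v'^2,C'),\quad x\le\min(v,v'),\quad \max(C,C',e+e')\le\bar C.\tag{2}$$

Put $\varphi(v,e)=v-\dfrac{v^2-e}{2\max(1,v)}$, and define

$$\begin{aligned}
T&=\varphi(v,e)+\varphi(v',e')-x+\frac{x^2}{\max(1,v,v')},\\
Q&=\tfrac25(e+e')\bar C+(e-\tfrac25e')C+(e'-\tfrac25e)C',\\
S&=T+\tfrac12Q-\tfrac32(e+e').
\end{aligned}$$

The term $T$ will account for entries of $L$, and $Q$ for targets. We call $S=S_k(t)$ the *slack*. It is zero if the column occurs in neither window.

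**Lemma 2.2.** *All nonnegative numbers satisfying (2) have $S\ge0$.*

*Proof.* By symmetry, let $e=y^2$ and $e'=z^2$ with $y\ge z\ge0$.

*Bounds on $Q$.* If $z^2\ge\frac25y^2$, substitute the lower bounds $e+e',e,e'$ for $\bar C,C,C'$. Otherwise the coefficient of $C'$ is negative, and we first replace $C'$ by $\bar C$. This gives

$$Q\ge\begin{cases}\frac75(y^4+z^4)&\text{if }z^2\ge\frac25y^2,\\[2pt] y^4+y^2z^2+\frac75z^4&\text{otherwise.}\end{cases}\tag{3}$$

*Bounds on $T$.* The function $\varphi(\cdot,e)$ equals $\sqrt e$ at $\sqrt e$ and is nondecreasing from there on. Hence $\varphi(v,e)\ge y$ and $\varphi(v',e')\ge\varphi(\max(x,z),z^2)\ge z$.

Call the case $v,v'\le1$ *small*. In this case $T\ge y+z-x+x^2$ when $x\le z$, and $T\ge y+(x^2+z^2)/2$ when $x\ge z$. Minimizing over $x$,

$$T\ge y+z^2-(z-\tfrac12)_+^2\ge\max(y,\;y+z-\tfrac14).\tag{4}$$

In the remaining, *large*, case we claim that

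$$T\ge y/\sqrt2+z,\qquad\text{and}\qquad T\ge\sqrt{y^2+2z^2}\ \text{ if }2z^2\le y^2\le2.\tag{5}$$

We use two facts. For $v\ge1$,

$$\varphi(v,e)+\frac{x^2}v=\frac v2+\frac{e+2x^2}{2v}\ge\sqrt{e+2x^2}.$$

Also $\sqrt{e+2x^2}-x\ge\sqrt{e/2}$ for all $x$.

If $v'\ge v$, these facts give $T\ge y+z/\sqrt2$, which implies both claims in (5). If $v\ge v'$, they give

$$T\ge\sqrt{y^2+2x^2}-x+\varphi(\max(x,z),z^2),$$

and the first claim follows. For the second, assume $2z^2\le y^2\le2$. The right side decreases for $0\le x\le z$ and equals $\sqrt{y^2+2z^2}$ at $x=z$. For $x\ge z$ it is at least this value, because

$$\sqrt{y^2+2x^2}-\sqrt{y^2+2z^2}\ge\frac{x^2-z^2}{\sqrt{y^2+2x^2}}\ge\frac{x^2-z^2}{2\max(1,x)}.$$

*The range $z^2\ge\frac25y^2$.* If $z<\frac14$, then $y<\frac25$. So $\frac32(y^2+z^2)\le\frac35y+\frac38z\le T$, by (4) or (5). If $z\ge\frac14$, we use

$$s-\tfrac32s^2+\tfrac7{10}s^4\ge\tfrac18\quad(s\ge\tfrac14),\qquad \tfrac s{\sqrt2}-\tfrac32s^2+\tfrac7{10}s^4\ge-\tfrac18\quad(s\ge0).$$

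Both inequalities hold at the left endpoint, and each quartic has a single local minimum on $(0,\infty)$. These minima are $0.1264\ldots$, near $s=0.785$, and $-0.1196\ldots$, near $s=0.887$. In the small case, apply the first inequality to both $y$ and $z$. In the large case, apply the first to $z$ and the second to $y$. With (3)–(5), this gives $S\ge0$.

*The range $z^2<\frac25y^2$, small case.* If $y\le\frac13$, then $T\ge y\ge\frac32(y^2+z^2)$. Otherwise use (3), (4) and $(z-\frac12)_+\le z^2/2$, and then minimize over $z^2$:

$$S\ge\tfrac12y(2+y)(1-y)^2-\tfrac12(1-y^2)z^2+\tfrac9{20}z^4\ge(1-y)^2\Big[\tfrac12y(2+y)-\tfrac5{36}(1+y)^2\Big].$$

The bracket equals $(13(1+y)^2-18)/36$, which is positive for $y\ge\frac13$.

*The range $z^2<\frac25y^2$, large case.* If $y^2\le2$, then

$$T^2Q\ge(y^2+2z^2)(y^4+y^2z^2+z^4)\ge(y^2+z^2)^3,$$

and $T+\frac12Q\ge\frac32(T^2Q)^{1/3}$ by the arithmetic–geometric mean inequality. If $y^2\ge2$, then

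$$S\ge\tfrac12y(y^3-3y+\sqrt2)+\tfrac12z(2+z)(1-z)^2\ge0.$$

This covers all cases. ∎

Write $\tilde c(h)=\frac25c(2h)+\frac35c(h)$.

**Proposition 2.3.** *For every integer $h\ge1$ and every $b>0$,*

$$0\le\mathbb E\sum_kS_k(t)\le\frac{f(2h)}b+\frac{2h}{b^2}\Big(\frac{2\tilde c(h)}{b^2}-3\Big).$$

*Proof.* The first inequality is Lemma 2.2. For the second, fix a column $k$. Give each ordered pair of its vertices the time of the corresponding update, and give diagonal pairs the time $+\infty$.

Let $v_t,e_t$ be the normalized sizes for $[t,t+h)$. Among the ordered pairs of vertices of this window, let $\beta_tb^2$ have time less than $t$, and let $\alpha_tb^2$ have time at least $t+h$. Then $v_t^2=e_t+\alpha_t+\beta_t$, so

$$2v_t=2\varphi(v_t,e_t)+\frac{\alpha_t+\beta_t}{\max(1,v_t)}.$$

An ordered pair of vertices shared by $[t-h,t)$ and $[t,t+h)$ has time either at least $t$ or less than $t$. Hence $x_t^2\le\alpha_{t-h}+\beta_t$. Summing over all integers $t$,

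$$\sum_t\frac{|V_k([t-h,t+h))|}b=\sum_t(2v_t-x_t)\ge\sum_tT_k(t).$$

Therefore $\mathbb E\sum_kT_k\le f(2h)/b$.

Each window contains $h$ updates, so $\sum_ke=\sum_ke'=2h/b^2$. The numbers $C,C',\bar C$ do not depend on $k$. Thus

$$\tfrac12\sum_kQ_k=\frac{2h}{b^2}\Big(\tfrac25\bar C+\tfrac3{10}(C+C')\Big),$$

whose mean is $(2h/b^2)\cdot2\tilde c(h)/b^2$. Finally, $\frac32\sum_k(e+e')=3\cdot2h/b^2$. ∎

Optimizing over $b$ gives $f(2h)\ge2h\sqrt{2/\tilde c(h)}$. This is (1) with $c(2h)$ replaced by $\tilde c(h)\le c(2h)$.

### 2.3. Cache-Oblivious Algorithms

*Proof of Theorem 1.1.* Put $f_j=2^{-2j/3}f(2^j)$ and $c_j=2^{-2j/3}c(2^j)$. Apply Lemma 2.1 with $\tau=2^j$ and $M=\lceil(\lambda^2\tau^2/2)^{1/3}\rceil$. As $j\to\infty$,

$$f_j+(1+\omega)^{2/3}c_{j+\omega}\le3(\lambda^2/2)^{1/3}+o(1).$$

In particular, both sequences are bounded. Proposition 2.3 with $2h=2^j$ and $b=\beta2^{j/3}$ gives, for every $\beta>0$,

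$$\beta f_j+\frac2{\beta^2}\Big(\tfrac25c_j+\tfrac35\,2^{-2/3}c_{j-1}\Big)\ge3.$$

Average both inequalities over $1\le j\le J$. Let $J\to\infty$ along a subsequence on which the averages of $f_j$ and $c_j$ converge, to $\bar f$ and $\bar c$. Shifts of the index do not change these limits.

Put $\nu=\frac25+\frac352^{-2/3}$ and choose $\beta^3=2\nu(1+\omega)^{-2/3}$. We obtain

$$3/\beta\le\bar f+(1+\omega)^{2/3}\bar c\le3(\lambda^2/2)^{1/3}.$$

Hence $\lambda^2\ge2/\beta^3=(1+\omega)^{2/3}/\nu$. ∎

### 2.4. The Structure of Nearly Optimal Algorithms

From now on each integer $h$ determines

$$b=(4h)^{1/3},\qquad m=b^2/2,\qquad \Lambda=f(2h)+\tilde c(h)-3m.$$

Thus $h=bm/2$, and Proposition 2.3 becomes

$$\Lambda\ge b\,\mathbb E\sum_kS_k(t)\ge0.\tag{6}$$

For the rest of §2 we consider a sequence of algorithms and parameters, and $o(1)$ refers to that sequence. The limit $n\to\infty$ is taken first for each member. We call $h$ *efficient* if $\Lambda=o(m)$ and $c(2h)-c(h)=o(m)$.

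**Lemma 2.4.** *Let $M\to\infty$, let the excess at $M$ be at most $\epsilon$, and let $h$ be the integer nearest to $M^{3/2}/\sqrt2$. Then $m\sim M$ and*

$$\Lambda+\tfrac35\big(c(2h)-c(h)\big)+\omega\big(c(4h)-c(2h)\big)\le(2+o(1))\epsilon m+O(M^{-2}).$$

*In particular, $h$ is efficient if $\epsilon\to0$.*

*Proof.* The left side equals $f(2h)+c(2(1+\omega)h)-3m$. By Lemma 2.1 it is at most $M+2(1+\epsilon)m^{3/2}M^{-1/2}-3m$. We have $m=M+O(M^{-1/2})$, so

$$M+2m^{3/2}M^{-1/2}-3m=O\big((m-M)^2/M\big)=O(M^{-2}).$$

The last claim holds because all three terms on the left are nonnegative. ∎

At an efficient scale, a typical column forms an almost complete graph on $b$ vertices.

**Lemma 2.5.** *Let $h$ be efficient and let $N\ge1$ be a fixed integer. Then $c(Nh)\sim m$. Choose a uniformly random update and a uniformly random window of length $Nh$ containing it. Then the normalized sizes $v,e,C$ of its column in that window tend to 1 in probability.*

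*Proof.* By (1), $f(Nh)\ge Nm\sqrt{m/c(Nh)}$. Efficiency gives $f(2h)+c(2h)\le(3+o(1))m$. The function $2s^{-1/2}+s$ has its unique minimum, 3, at $s=1$. Hence $c(2h)\sim m$ and $f(2h)\sim2m$.

Concavity and $c(2h)-c(h)=o(m)$ now give $c(Nh)\sim m$, and so $f(Nh)\ge(N-o(1))m$. Concavity also gives $f(Nh)\le\frac N2f(2h)$ for $N\ge2$, and $f(h)\le2f(2h)-f(3h)$. Thus $f(Nh)\sim Nm$ for every fixed $N$.

For the random update and window, $\mathbb E[2v/e]=2f(Nh)/(Nm)$ and $\mathbb E\,C=c(Nh)/m$. So the mean of

$$\frac{2v}e+C-3=\frac{2(v-\sqrt e)}e+\Big(\frac2{\sqrt e}+e-3\Big)+(C-e)$$

tends to 0. The three terms on the right are nonnegative, and the claim follows. ∎

The next lemma couples two scales.

**Lemma 2.6.** *Let $h'$ and $h$ be efficient for the same algorithm, with $h'=o(h)$, and let $b',m'$ be the parameters of $h'$. Suppose that $\mu>0$ and $c(\sigma)\le2m'+\mu\sigma$ for all $\sigma$. Then, at the scale $h$,*

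$$\Lambda\ge(1-o(1))\,b\max(1,1/\mu).$$

*Proof.* Since $c(\sigma)\le\sigma$, we may assume $\mu\le1$. We show that on average at least about $1/\mu$ columns are partly processed, and that each contributes slack about 1 to (6).

*Step 1: jobs.* Partition time into *cells* of length $h$, and also into *small cells* of length $h'$, using independent uniform offsets. For a cell $J$, let $J^+$ consist of $J$ and the two cells on each side of it. A *job* is the set of updates of one column in one cell. A *piece* is the set of updates of one column in one small cell.

For a given update, its cell and its small cell are uniformly random windows containing it. The window $J^+$ is uniform among one fifth of the windows of length $5h$ containing it. The small cell crosses a cell boundary with probability at most $h'/h$.

By Lemma 2.5 we can therefore choose $\xi=o(1)$, with $\xi\ge\sqrt{m'/m}$, and fix the offsets so that all but a fraction $\xi^2$ of the updates have both of the following properties.

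- (i) In both $J$ and $J^+$, the column of the update has $v,e\in[1-\xi,1+\xi]$.
- (ii) Its small cell lies inside $J$, and there its column has $v,e\in[1-\xi,1+\xi]$, normalized by $b'$.

By taking $\xi$ large enough we also ensure that all but a fraction $o(1)$ of the times $t$ satisfy:

- (iii) The window $[t-2h,t+2h)$ and each of its four quarters have $C\in[1-\xi,1+\xi]$.

Call a piece *full* if its updates satisfy (ii). Call a job *good* if it satisfies (i) and full pieces contain at least a fraction $1-\xi$ of its updates. By Markov's inequality, all but a fraction $2\xi$ of the updates lie in good jobs.

Put $\theta=\sqrt\xi$. A time $t$ *splits* a job if the job has at least $\theta m$ updates before $t$ and at least $\theta m$ updates from $t$ on.

*Step 2: a good job uses almost all its vertices on each side of a time that splits it.* Let $V$ be the vertex set of the job, and let $\mathbf 1_P$ be the indicator vector of the vertex set of a piece $P$. Put

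$$Y=\sum_P\mathbf 1_P\mathbf 1_P^T,$$

where $P$ runs over the full pieces of the job. These pieces are edge-disjoint and have density $1-O(\xi)$. They contain all but $O(\xi m)$ edges of the job, which itself has density $1-O(\xi)$. So the absolute values of the entries of $Y-\mathbf 1_V\mathbf 1_V^T$ sum to $O(\xi m)$.

Let $t$ split the job, and let $U\subseteq V$ consist of the vertices that the job does not use before $t$. Put $\psi=|U|/|V|$ and $u=\mathbf 1_U-\psi\mathbf 1_V$. Then $u^T\mathbf 1_V=0$ and $\|u\|_\infty\le1$, so

$$\sum_P(u^T\mathbf 1_P)^2=u^TYu=O(\xi m).$$

A piece lying wholly before $t$ avoids $U$. Its term is therefore $\psi^2$ times the square of its number of vertices, which is at least $2\psi^2$ times its number of edges. At most one full piece of the job straddles $t$, and it has $O(m')=O(\xi m)$ edges. So the full pieces before $t$ have at least $(\theta-O(\xi))m$ edges in total.

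Hence $\psi^2=O(\xi/\theta)=o(1)$. The same argument applies from $t$ on.

*Step 3: slack.* Suppose that $t$ satisfies (iii) and splits a good job of column $k$ in the cell $J$. We claim that

$$S_k(t-h)+S_k(t)+S_k(t+h)\ge1-o(1),\tag{7}$$

uniformly in $t$ and $k$. Let $v_j,e_j$, for $j=1,\dots,4$, refer to the four quarters of $[t-2h,t+2h)$. These lie inside $J^+$, and the middle two cover $J$. By (i) and Step 2,

$$e_1,e_4=o(1),\qquad e_2+e_3=1+o(1),\qquad v_2,v_3=1+o(1),\qquad v_1,v_4\le1+o(1),$$

and the overlap at $t$ is $x=1+o(1)$. By (iii), $Q=e+e'+o(1)$ at each of the three times in (7). At these times, therefore,

$$S=\Big(v-\frac{v^2}2\Big)+\Big(v'-\frac{v'^2}2\Big)-x+x^2-\frac{e+e'}2+o(1).$$

At $t$ this equals $\frac12+o(1)$. At $t-h$ we have $x\le v_1\le1+o(1)$, so $v_1-v_1^2/2-x+x^2\ge-o(1)$. Thus $S_k(t-h)\ge\frac12(1-e_2)-o(1)$. Likewise $S_k(t+h)\ge\frac12(1-e_3)-o(1)$. Adding the three bounds proves (7).

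No term $S_k(\cdot)$ occurs in two instances of (7). Otherwise two times at distance $h$ or $2h$ would split good jobs of the same column. These would be distinct jobs inside the window $J^+$ of one of them. That window would have $e\ge2-2\xi$, contrary to (i).

*Step 4: counting split jobs.* Let $\sigma=\lceil\sqrt{mm'}/\mu\rceil$. By hypothesis,

$$c(\sigma)\le(1+o(1))\mu\sigma=O(\xi m).$$

Put $D(t)=|\Gamma([t,t+\sigma))|$. Call $t$ *typical* if it satisfies (iii) and $D(t)\le\theta m$. By Markov's inequality, all but a fraction $o(1)$ of the times are typical.

Call an update *central* if it lies in a good job with at least $2\theta m$ updates on each side of it. All but a fraction $o(1)$ of the updates are central.

For typical $t$, let $g(t)$ be the number of central updates in $[t,t+\sigma)$, and let $K(t)$ be the number of good jobs that $t$ splits. For other $t$, set both to zero. Then $g\le\sigma$ and $\mathbb E\,g=(1-o(1))\sigma$.

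The updates of a job have distinct targets, so a job has at most $D(t)$ updates in $[t,t+\sigma)$. For typical $t$, it follows that $t$ splits the job of every central update in this window, and that $K(t)\ge g(t)/D(t)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,K\ge\frac{(\mathbb E\,g)^2}{\mathbb E[gD]}\ge(1-o(1))\frac{\sigma}{c(\sigma)}\ge\frac{1-o(1)}\mu.$$

All slacks are nonnegative, so (6) and Step 3 give $\Lambda\ge(1-o(1))\,b\,\mathbb E\,K$. This completes the proof. ∎

### 2.5. Hierarchical Memory

*Proof of the lower bound in Theorem 1.3.* Suppose there are counterexamples with $\delta\to0$. Lemma 2.4, with $\omega=0$, gives efficient scales $h'$ and $h$ for $M_1$ and $M_2$, and $h'=o(h)$.

Put $\mu=(1-\gamma)/(\epsilon\sqrt{2M_2})$, so that $W(M_1)<\mu$. Lemma 2.1 gives $c(\sigma)\le2m'+\mu\sigma$. By Lemma 2.6, $\Lambda\to\infty$ and

$$\Lambda\ge(2-o(1))\,\epsilon m/(1-\gamma).$$

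This contradicts the bound $\Lambda\le(2+o(1))\epsilon m+o(1)$ of Lemma 2.4. ∎

*Proof of Theorem 1.2(a).* Let $\delta\to0$. Then $\rho\le\delta^4\to0$. Let $h_i$ be the efficient scale of $M_i$, with parameters $b_i,m_i,\Lambda_i$, and put

$$\mu_i=\max\Big\{\frac{c(4h_i)-c(2h_i)}{2h_i},\ \frac{\epsilon_i^2}{b_i}\Big\}>0.$$

Since $c$ is concave and $c(4h_i)\sim m_i$, we have $c(\sigma)\le2m_i+\mu_i\sigma$ for all $\sigma$. Lemma 2.6 gives $\Lambda_i\ge(1-o(1))b_i/\mu_{i-1}$ for $i\ge2$. Concavity also gives $c(2h_i)-c(h_i)\ge\frac12\big(c(4h_i)-c(2h_i)\big)$.

Substitute these bounds into Lemma 2.4, divide by $2m_i=b_i^2$, and use $h_i=b_im_i/2$. The rounding error $O(M_i^{-3})$ and the effect of the second term in $\mu_i$ are both $o(\epsilon_i)$. We obtain

$$(1+o(1))\,\epsilon_i\ge\frac1{b_i\mu_{i-1}}+\kappa_-^2b_i\mu_i,\tag{8}$$

where the first term is absent for $i=1$. The derivation involves only two adjacent levels and applies to every sequence with $\delta\to0$. So the $o(1)$ is uniform in $i$, $d$ and the algorithm.

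For any $y\in\mathbb R^d$, (8) gives

$$(1+o(1))\sum_i\epsilon_iy_i^2\ge\sum_{i<d}\Big(\kappa_-^2b_i\mu_iy_i^2+\frac{y_{i+1}^2}{b_{i+1}\mu_i}\Big)\ge2\kappa_-\sum_{i<d}\sqrt{\frac{b_i}{b_{i+1}}}\,|y_iy_{i+1}|.$$

Since $\sqrt{b_i/b_{i+1}}\sim\rho_i^{1/4}$, the matrix $H((1-\gamma/2)\kappa_-)$ is positive semidefinite for small $\delta$. Its diagonal is positive, so $H((1-\gamma)\kappa_-)$ is positive definite. ∎

*Proof of the lower bound in Corollary 1.4.* When all $\epsilon_i$ equal $\epsilon$, the least eigenvalue of $H(\kappa)$ is $\epsilon-2\kappa q^{-1/2}\cos\frac\pi{d+1}$. For fixed $\gamma$, take $\epsilon=2(1-\gamma)\kappa_-q^{-1/2}\cos\frac\pi{d+1}$. Here $\sqrt\rho=1/q$, so the hypotheses of Theorem 1.2 hold for large $q$. The matrix $H((1-\gamma)\kappa_-)$ is singular, so some level has excess greater than $\epsilon$. ∎

## 3. Upper Bounds

### 3.1. The Nested Triangle Block Algorithm

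The algorithm has the following integer parameters:

- a number of groups $r\ge2$;
- group sizes $g_1,\dots,g_d$, where each ratio $p_i=g_{i+1}/g_i$ is a prime power and $p_i\ge r$;
- panel widths $\ell_0=1,\ell_1,\dots,\ell_d$, each dividing the next.

In this section $b_i=rg_i$ and $s_i=\sqrt{2M_i}$.

A *level-$i$ block* consists of $r$ disjoint groups $R_1,\dots,R_r$ of $g_i$ rows each. Its targets are the $\binom r2g_i^2$ pairs of rows from different groups.

We subdivide a level-$(i+1)$ block by the standard transversal design, which is also used in [5]. Split each $R_u$ into subgroups $R_{u,z}$ of size $g_i$, indexed by $z\in\mathbb F_{p_i}$. Fix distinct $z_1,\dots,z_r\in\mathbb F_{p_i}$. Each $(\alpha,\beta)\in\mathbb F_{p_i}^2$ defines a *child* block with groups $R_{u,\alpha+\beta z_u}$, $1\le u\le r$. Two subgroups from different groups lie together in exactly one child. Hence the children partition the targets of the block.

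**Algorithm 1.** $\mathrm{Update}(i,R,K)$

**Input:** a level-$i$ block $R$ and a set $K$ of $\ell_i$ finished columns of $L$.

1. Read the partial sums of the targets of $R$ into level $i$.
2. Split $K$ into panels of $\ell_{i-1}$ columns. For each panel $K'$:
   - read the entries of $L$ in the rows of $R$ and the columns $K'$ into level $i$;
   - if $i=1$, perform the updates, and otherwise call $\mathrm{Update}(i-1,R',K')$ for every child $R'$ of $R$;
   - discard these entries of $L$.
3. Write the partial sums back to level $i+1$.

Level $i$ holds at most $\binom r2g_i^2+b_i\ell_{i-1}+1\le\frac12(b_i+\ell_{i-1})^2$ words. So the algorithm fits if

$$b_i+\ell_{i-1}\le s_i\quad\text{for all }i.\tag{9}$$

As in [5], we place this procedure inside a right-looking factorization with wide panels. The panel width is a multiple of $\ell_d$ of order $\sqrt n$. The panel factorizations and all operations on diagonal entries then take $O(n^{5/2})$ operations in total.

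To update a trailing matrix of order $N$, take the largest prime $p$ with $pb_d\le N$. Form $r$ zones of $pg_d$ rows each. The design above partitions the pairs from different zones into $p^2$ level-$d$ blocks. Apply Algorithm 1 to each block, $\ell_d$ columns at a time. Then recurse inside each zone, stopping when there is no such prime $p\ge r$.

The number $F(N)$ of pairs that remain uncovered satisfies

$$F(N)\le rF(pg_d)+N(N-pb_d).$$

The last term is $o(N^2)$ by the prime number theorem, and $pg_d\le N/r$. Hence $\limsup F(N)/N^2\le\frac1r\limsup F(N)/N^2$, so $F(N)=o(N^2)$.

Thus only $o(n^3)$ operations occur outside Algorithm 1. We perform them one at a time, moving $O(1)$ words through each level per operation.

**Bandwidth Cost.** A call at level $i$ performs $\binom r2g_i^2\ell_i$ updates. It reads $b_i\ell_i$ entries of $L$, and it reads and writes $\binom r2g_i^2$ partial sums. Therefore

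$$W(M_i)=\frac1{\ell_i},\qquad \frac{B(M_i)}{\sqrt{2/M_i}}=\frac{s_i}{b_i(1-1/r)}+\kappa_+^2\,\frac{s_i}{\ell_i}.\tag{10}$$

When (9) is nearly an equality and $r$ is large, the excess is about $\ell_{i-1}/b_i+\kappa_+^2b_i/\ell_i$. This has the form of (8), with $\mu_i=1/\ell_i$.

### 3.2. Choosing the Parameters

Given $y\in[s_1/2,s_1]$, put $g_1=\lceil2y\sqrt\rho\rceil$ and $r=\lfloor y/g_1\rfloor$. Since $\rho\ge1/M_1$,

$$\tfrac14\rho^{-1/2}-1\le r\le\tfrac12\rho^{-1/2},\qquad (1-4\sqrt\rho)\,y\le b_1\le y.\tag{11}$$

*Proof of Theorem 1.2(b).* Let $\delta\to0$. The pivots of the positive definite matrix $H((1+\gamma)\kappa_+)$ are

$$\pi_1=\epsilon_1,\qquad \pi_i=\epsilon_i-(1+\gamma)^2\kappa_+^2\sqrt{\rho_{i-1}}/\pi_{i-1},$$

and $0<\pi_i\le\epsilon_i$. Put $\bar\ell_i=(1+\gamma)\kappa_+^2s_i/\pi_i$. Then

$$\kappa_+^2\frac{s_i}{\bar\ell_i}=\frac{\pi_i}{1+\gamma},\qquad\text{and}\qquad \frac{\bar\ell_{i-1}}{s_i}=\frac{\epsilon_i-\pi_i}{1+\gamma}\ \text{ for }i\ge2.\tag{12}$$

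In particular $\bar\ell_i\ge s_i/(2\delta)$ and $\bar\ell_{i-1}\le\delta s_i$. Also $\ell_0/s_1\le\sqrt\rho\le\delta\epsilon_1$. Let $\ell_i$ be the least multiple of $\ell_{i-1}$ that is at least $\bar\ell_i$. By induction, $\ell_i=(1+O(\delta^2))\bar\ell_i$ uniformly in $i$.

Use (11) with $y=s_1-1$. For $i=1,2,\dots,d-1$, let $p_i$ be the largest prime not exceeding $(s_{i+1}-\ell_i)/b_i$. This quotient is at least $(1-2\delta)\rho^{-1/2}$. By the prime number theorem, $p_i\ge r$ and $b_{i+1}=(1-o(1))s_{i+1}$, uniformly in $i$.

Set $M_i'=\lceil(b_i+\ell_{i-1})^2/2\rceil$. Then $(1-o(1))M_i\le M_i'\le M_i$, and the algorithm fits in these sizes. By (10)–(12), its excess at $M_i'$ is at most

$$(1+o(1))\frac{\epsilon_i}{1+\gamma}+O(\sqrt\rho).$$

Since $\sqrt\rho\le\delta\epsilon_i$, this is at most $\epsilon_i$ for small $\delta$. ∎

The same algorithm also runs on the original sizes $M_i$. For large $x$ there is a prime in $[x-x^{0.525},x]$ [3]. So its excess at $M_i$ is at most $\epsilon_i+O(\rho^{19/80})$.

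*Proof of the upper bound in Theorem 1.3.* Use (11) with $y=s_1-1$. Let $p_1$ be the least prime for which $s_2/(p_1b_1(1-1/r))<1+\epsilon$. Then $p_1\ge r$, and $b_2\sim s_2/(1+\epsilon)$ by the prime number theorem. Take

$$\ell_1=\lfloor s_2-b_2\rfloor\sim\epsilon s_2/(1+\epsilon).$$

Choose the multiple $\ell_2$ of $\ell_1$ large enough that the excess at $M_2$ is at most $\epsilon$. By (10), $W(M_1)=1/\ell_1$, and the excess at $M_1$ is $O(\sqrt\rho/\epsilon)=o(1)$. ∎

*Proof of the upper bound in Corollary 1.4.* Put $\eta=\kappa_+q^{-1/2}$, and use (11) with $y=(1-\eta)s_1$. Take $p_i=q$, $\ell_1=\lfloor\eta s_2\rfloor$ and $\ell_{i+1}=q\ell_i$. Then (9) holds. By (10), the excess at every level is

$$\eta+\frac{\kappa_+^2}{q\eta}+O(1/q)=2\kappa_+q^{-1/2}+O(1/q).$$

This is the claimed bound. ∎

### 3.3. Comparison with Matrix Multiplication

Classical matrix multiplication needs $2/\sqrt M$ reads per scalar product, to leading order [16]. This can be attained with a square block of any one of the three matrices resident in fast memory. Smith and van de Geijn [17] change the resident matrix from one level to the next.

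On the hierarchy of Corollary 1.4 with $q$ an integer, apply their scheme with block sides $y_i=(1-O(1/q))\sqrt{M_i}$, where $y_{i+1}=qy_i$ for $i\ge1$ and $y_0=1$. Level $i$ holds one $y_i$-by-$y_i$ block and two $y_i$-by-$y_{i-1}$ panels. It solves subproblems with dimensions $y_i,y_i,y_{i+1}$ in some order, and so reads $2/y_i+1/y_{i+1}$ words per product. The read excess is $O(1/q)$ at every level.

By Corollary 1.4 with $\omega=0$, no classical Cholesky algorithm does as well. This yields Conclusion 3.

## 4. Conclusion

Classical Cholesky decomposition can be optimal within a constant factor at all levels of a memory hierarchy, but it cannot attain the sharp constant at all of them. We proved an explicit penalty for cache-oblivious algorithms. For tuned algorithms on widely separated levels, we gave necessary and sufficient conditions of the same form. They differ in one constant and in a small adjustment of the memory sizes.

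Three gaps remain. For reads and writes, the constant in Theorem 1.2 lies between $0.806$ and $1$. The adjustment of the sizes could be removed if suitable designs were available for all block ratios. Finally, we do not know the best cache-oblivious factor, and we do not claim that $1.428$ is attained.

## References

[1] N. Ahmed and K. Pingali, *Automatic generation of block-recursive codes*, Euro-Par, 2000.

[2] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, K. Rouse, and M. Vérité, *Communication lower bounds and optimal algorithms for symmetric matrix computations*, arXiv:2409.11304.

[3] R. C. Baker, G. Harman, and J. Pintz, *The difference between consecutive primes, II*, Proc. London Math. Soc., 83 (2001).

[4] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, *Communication-optimal parallel and sequential Cholesky decomposition*, SIAM J. Sci. Comput., 32 (2010); arXiv:0902.2537.

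[5] O. Beaumont, L. Eyraud-Dubois, J. Langou, and M. Vérité, *I/O-optimal algorithms for symmetric linear algebra kernels*, SPAA, 2022; arXiv:2202.10217.

[6] M. A. Bender, G. S. Brodal, R. Fagerberg, D. Ge, S. He, H. Hu, J. Iacono, and A. López-Ortiz, *The cost of cache-oblivious searching*, Algorithmica, 61 (2011).

[7] N. Béreux, *Out-of-core implementations of Cholesky factorization: loop-based versus recursive algorithms*, SIAM J. Matrix Anal. Appl., 30 (2008).

[8] G. Bilardi and E. Peserico, *A characterization of temporal locality and its portability across memory hierarchies*, ICALP, 2001.

[9] G. E. Blelloch and Y. Gu, *Improved parallel cache-oblivious algorithms for dynamic programming and linear algebra*, arXiv:1809.09330.

[10] E. Carson, J. Demmel, L. Grigori, N. Knight, P. Koanantakool, O. Schwartz, and H. V. Simhadri, *Write-avoiding algorithms*, IPDPS, 2016.

[11] P. J. Denning and S. C. Schwartz, *Properties of the working-set model*, Comm. ACM, 15 (1972).

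[12] M. Frigo, C. E. Leiserson, H. Prokop, and S. Ramachandran, *Cache-oblivious algorithms*, FOCS, 1999.

[13] F. G. Gustavson, *Recursion leads to automatic variable blocking for dense linear-algebra algorithms*, IBM J. Res. Develop., 41 (1997).

[14] J.-W. Hong and H. T. Kung, *I/O complexity: the red-blue pebble game*, STOC, 1981.

[15] D. Irony, S. Toledo, and A. Tiskin, *Communication lower bounds for distributed-memory matrix multiplication*, J. Parallel Distrib. Comput., 64 (2004).

[16] T. M. Smith, B. Lowery, J. Langou, and R. A. van de Geijn, *A tight I/O lower bound for matrix multiplication*, arXiv:1702.02017.

[17] T. M. Smith and R. A. van de Geijn, *The MOMMS family of matrix multiplication algorithms*, arXiv:1904.05717.
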